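# Replanning in Locally Interdependent Multi-Agent MDPs: A Short Proof of Near-Optimality for Decentralized Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that interact only at short range lose little by coordinating only with the agents they can see. DeWeese and Qu (2024) made this precise for the Locally Interdependent Multi-Agent MDP, where they bound the loss of three decentralized policies by quantities exponentially small in the visibility radius. We derive all three bounds, with the same exponents and coefficients, from one elementary lemma about policies that replan at every step. For each policy, what remains is a comparison of two sums along a single trajectory. Two of the printed bounds need a correction to the reward normalization, which we show by a counterexample. We also prove the accompanying lower bound for all radii, with twice the original constant.

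## 1. Introduction

In navigation and formation tasks, the set of agents that can affect or communicate with a given agent changes as the agents move. The Locally Interdependent Multi-Agent MDP of DeWeese and Qu (2024), henceforth [DQ], models this with an interaction radius $\mathcal R$ and a larger visibility radius $\mathcal V$. The main result of [DQ] is that the Amalgam, Cutoff, and First Step Finite Horizon Optimal Policies approach the centralized optimum exponentially fast as $\mathcal V-\mathcal R$ grows.

The reason is easy to state: agents that cannot see each other need a long time to meet, so their interaction is heavily discounted. The difficulty is that groups keep merging and splitting, and each change discards the plans made before it. In [DQ], each policy is compared with a separate naive policy, and the comparison is carried along the trajectory with stopping times and virtual trajectories. The argument uses thirteen auxiliary results. This suggests a question:

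*Can the three guarantees be proved together, without tracking when the groups change?*

They can, once the policies are viewed as making a new plan at every step, whether or not the groups have changed.

### 1.1 Contributions

We address two points.

*1) What do the three policies have in common?*

Each plays the first action of a plan that is optimal once some rewards are left out of the return. The Replanning Lemma (Lemma 4.2) bounds the loss of any such policy by two numbers: how much reward is omitted, and how much the omission changes when planning starts one step later. Both are computed on a fixed trajectory, with no policies or expectations involved. Section 4 contains the entire proof of the upper bounds, and it assumes no result of [DQ].

*2) What exactly do the guarantees say?*

The Amalgam and Cutoff proofs in [DQ] bound partial sums of pairwise rewards by the largest absolute total reward. This step fails when rewards cancel, and so do the two theorems as printed (Appendix A). We state them in terms of the partial sums themselves. The third upper bound and the lower bound hold with the original normalization. The rate written $O(\gamma^{\mathcal V})$ in [DQ] should read $O(\gamma^{\mathcal V/2})$.

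### 1.2 Related Work

We draw on two lines of research.

The first concerns the model. The setting, the policies, the form of the bounds, and the speed-limit observation in Lemma 4.1 are due to [DQ]. Three later papers are close to ours.

1) DeWeese and Qu (2025) place the three policies in a larger class that allows memory, and analyze that class through an extended Cutoff MDP. Their theorem covers more policies and models than ours, but its bound has a larger coefficient and exponent $c-1$ in place of $c+1$.

2) DeWeese, Li and Qu (2026) prove guarantees of the same type for rolling-horizon path finding.

3) Wang, Cao and Tang (2026) give a short reward-deletion argument for teams that are fixed at the start. It does not cover regrouping, which is the main issue here.

The second line is classical dynamic programming. Error bounds for rolling-horizon policies go back at least to Hernández-Lerma and Lasserre (1990) and Alden and Smith (1992), and the inequality in Theorem 3.3 is of this kind. Singh and Yee (1994) and Williams and Baird (1994) bound the loss of a greedy policy by a value error or a Bellman residual. Deriving a one-step inequality from the remainder of the previous plan is standard in receding-horizon control; see Grüne and Rantzer (2008). The Replanning Lemma is this familiar argument, stated for objectives that depend on the whole trajectory. Our contribution is to show that in this form it handles changing groups and yields all three coefficients.

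## 2. Preliminaries

### 2.1 Locally Interdependent Multi-Agent MDP

Let $\mathcal N$ be a finite set of agents. The state $s_k$ of agent $k$ consists of a position $x_k$ in a common metric space $(\mathcal X,d)$ and an internal state $y_k$. We write $d(s_j,s_k)=d(x_j,x_k)$. The MDP $\mathcal M$ has discount factor $\gamma\in(0,1)$ and the following structure.

- Transitions are independent, $P(s'\mid s,a)=\prod_k P_k(s_k'\mid s_k,a_k)$, and no agent moves farther than $1$ in a step.
- The reward is $r(s,a)=\sum_{j,k\in\mathcal N}\bar r_{j,k}(s_j,a_j,s_k,a_k)$, including the terms $j=k$. Each $\bar r_{j,k}$ is bounded and vanishes when $d(s_j,s_k)>\mathcal R$.

For $g\subseteq\mathcal N$, let $\mathcal M_g$ be the MDP of the agents in $g$ alone. Its reward is $r_g=\sum_{j,k\in g}\bar r_{j,k}$. For a family $G$ of disjoint groups, put $r_G=\sum_{g\in G}r_g$.

All trajectories $\tau=(s(t),a(t))_{t\ge0}$ are understood to obey the speed limit. We abbreviate $r(s(t),a(t))$ to $r(t)$, and likewise for $r_g$ and $r_G$. The return is $J(\tau)=\sum_{t\ge0}\gamma^t r(t)$, and $\tau^+=(s(t+1),a(t+1))_{t\ge0}$ is the trajectory with its first step removed.

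A *plan* is a policy that may use the history and private randomness. We write $V^\pi(s)$ for the expected return of $\pi$ from $s$, and $V^*(s)$ for its maximum over all plans. As in [DQ], the optimal policies we refer to are taken to exist and to be measurable. This is automatic for countable state spaces and finite action spaces (Puterman, 1994, Chapters 4 and 6).

### 2.2 Group Decentralized Policies

Fix $\mathcal V>\mathcal R$, and join two agents when their distance is at most $\mathcal V$. The connected components form the visibility partition $Z(s)$. The partition $Z(s_g)$ of a group $g$ is defined in the same way, using only the agents of $g$. The class $\Pi_{\mathcal V}$ of group decentralized policies consists of the policies
$$\pi(a\mid s)=\prod_{z\in Z(s)}\pi_z(a_z\mid s_z).$$

### 2.3 Constants

Let
$$c=\Big\lfloor\frac{\mathcal V-\mathcal R}{2}\Big\rfloor,\qquad \kappa=\sum_{t>c}\gamma^t=\frac{\gamma^{c+1}}{1-\gamma}.$$
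We measure rewards by
$$\tilde r=\sup|r|,\qquad \tilde r_1=\sup|r-r_G|,\qquad \tilde r_2=\sup|r_G-r_H|,$$
where the suprema run over states, actions, and partitions $G,H$ of $\mathcal N$. Since $r=r_{\{\mathcal N\}}$, we have $\tilde r_1\le\tilde r_2$.

In [DQ] only $\tilde r$ is defined. It is then used to bound $r-r_G$ (their Lemmas C.1 and C.3) and $r_G-r_H$ for nested partitions (their Lemma C.4). All three of our constants are at most $\sum_{j,k}\sup|\bar r_{j,k}|$, which is how DeWeese and Qu (2025) define $\tilde r$. With that later definition the subscripts below may be dropped. They may also be dropped with the original definition if all the $\bar r_{j,k}$ have the same sign.

## 3. Main Results

The numbering matches that of [DQ]. The upper bounds are proved in Section 4 and the lower bound in Appendix C.

### 3.1 Three Upper Bounds

Each bound holds at every state $s$.

#### 3.1.1 Amalgam Policy

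Under the Amalgam Policy $\lambda\in\Pi_{\mathcal V}$, each group $z\in Z(s)$ acts optimally for $\mathcal M_z$. That is, it plays the first action of a plan from $s_z$ that maximizes the expectation of
$$F_z=\sum_{t\ge0}\gamma^t r_z(t).\tag{1}$$

**Theorem 3.1.** $\displaystyle |V^*(s)-V^\lambda(s)|\le\frac{2}{(1-\gamma)^2}\,\gamma^{c+1}\,\tilde r_1 .$

#### 3.1.2 Cutoff Policy

Along a trajectory of $\mathcal M_z$, let $C_z(t)$ be the common refinement of $Z(s_z(0)),\dots,Z(s_z(t))$, so that agents once separated stay separated. The Cutoff MDP of $z$ adjoins $C_z(t)$ to the state and pays $r_{C_z(t)}(t)$. Under the Cutoff Policy $\chi\in\Pi_{\mathcal V}$, each group $z\in Z(s)$ plays the optimal action of this MDP at $(s_z,\{z\})$. Because the history determines $C_z(t)$, this is the first action of a plan in $\mathcal M_z$ that maximizes the expectation of
$$F_z=\sum_{t\ge0}\gamma^t r_{C_z(t)}(t).\tag{2}$$

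**Theorem 3.2.** $\displaystyle |V^*(s)-V^\chi(s)|\le\frac{2-\gamma}{(1-\gamma)^2}\,\gamma^{c+1}\,\tilde r_2 .$

Two other descriptions of $\chi$ appear in [DQ], including the one used in its proof. Our argument covers both, and for them only nested partitions are needed in $\tilde r_2$ (Appendix B).

#### 3.1.3 First Step Finite Horizon Optimal Policy

The policy $\phi$ plays the first action of a centralized plan that maximizes the expectation of $\sum_{t=0}^c\gamma^t r(t)$.

**Theorem 3.3.** *However ties are broken,*
$$|V^*(s)-V^\phi(s)|\le\frac{2}{1-\gamma}\,\gamma^{c+1}\,\tilde r .$$
*Ties can be broken so that $\phi\in\Pi_{\mathcal V}$.*

### 3.2 Lower Bound

**Theorem 3.4.** *For every $\mathcal R\ge0$ and $\gamma\in(0,1)$ there is a two-agent instance with $\tilde r=\tilde r_1=\tilde r_2=1$ such that, for every $\mathcal V>\mathcal R$, some state $s$ satisfies*
$$V^*(s)-\sup_{\pi\in\Pi_{\mathcal V}}V^\pi(s)=\frac{\gamma^{c+2}}{1-\gamma}\,\tilde r .$$

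The bound stated in [DQ] is half of this, for $\mathcal R=0$ and odd $\mathcal V$.

### 3.3 Performance of Group Decentralized Policies

Since $c+1>(\mathcal V-\mathcal R)/2$, Theorem 3.3 bounds the cost of decentralization.

**Corollary 3.5.** $\displaystyle 0\le V^*(s)-\sup_{\pi\in\Pi_{\mathcal V}}V^\pi(s)\le\frac{2\tilde r}{1-\gamma}\,\gamma^{(\mathcal V-\mathcal R)/2}.$

By Theorem 3.4, no rate faster than $\gamma^{\mathcal V/2}$ holds uniformly in $s$.

## 4. Proof of the Upper Bounds

The proof has three steps. We first show that the groups overlook no reward up to time $c$. We then bound the loss of replanning in terms of the overlooked reward. Finally, we evaluate this bound for each policy.

### 4.1 Step 1: Dependence Time

Along a trajectory of $\mathcal M$, let $C(t)=\bigcup_{z\in Z(s(0))}C_z(t)$, which is a partition of $\mathcal N$. The following is the Dependence Time Lemma of [DQ], argued backward from the moment of interaction.

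**Lemma 4.1.** *For $t\le c$, we have $r(t)=r_{Z(s(0))}(t)=r_{C(t)}(t)$.*

*Proof.* If $\bar r_{j,k}$ is nonzero at time $t$, then $j$ and $k$ are within $\mathcal R$ at that time. By the speed limit, they were within $\mathcal R+2c\le\mathcal V$ at all times $0,\dots,t$. So they share a block of $Z(s(0))$ and a block of $C(t)$. ∎

### 4.2 Step 2: Replanning Lemma

Let $F$ be a bounded measurable function of the trajectory. We say that a stationary policy $\pi$ *replans for $F$* if, at each state $s$, it plays the first action of a plan from $s$ that maximizes $\mathbb E[F]$. We call $D=J-F$ the *omitted reward*.

**Lemma 4.2 (Replanning Lemma).** *Suppose that $\pi$ replans for $F$, and that on every trajectory*
$$D(\tau)\le\alpha\qquad\text{and}\qquad\gamma D(\tau^+)-D(\tau)\le\beta .$$
*Then $0\le V^*-V^\pi\le\alpha+\dfrac{\beta}{1-\gamma}$.*

*Proof.* Let $W(s)$ be the maximum of $\mathbb E[F]$ over plans from $s$. Since $J\le F+\alpha$, we have $V^\pi\le V^*\le W+\alpha$.

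Because $J(\tau)=r(0)+\gamma J(\tau^+)$, the second hypothesis says that
$$F(\tau)\le r(0)+\gamma F(\tau^+)+\beta .$$
Take expectations under the plan that $\pi$ selects at $s$. Given $a(0)$ and $s(1)$, the rest of that plan is a plan from $s(1)$, so the conditional expectation of $F(\tau^+)$ is at most $W(s(1))$. Hence
$$W(s)\le\mathbb E\big[r(0)+\gamma W(s(1))\big]+\beta .$$
The first action is that of $\pi$, so with the same expectation,
$$V^\pi(s)=\mathbb E\big[r(0)+\gamma V^\pi(s(1))\big].$$
Subtracting, the finite number $m=\sup_s\,(W(s)-V^\pi(s))$ satisfies $m\le\gamma m+\beta$. Therefore $W\le V^\pi+\beta/(1-\gamma)$. ∎

### 4.3 Step 3: The Three Omitted Rewards

We first note that *if each group $z\in Z(s)$ plays the first action of a plan that is optimal for its own objective $F_z$ in $\mathcal M_z$, then the joint policy replans for*
$$F=\sum_{z\in Z(s(0))}F_z .$$
Indeed, fix $s$. Since transitions are independent, a group can reproduce its part of any joint plan by privately simulating the other agents. So no joint plan makes $\mathbb E[F_z]$ exceed its optimum in $\mathcal M_z$. Running the groups' optimal plans side by side attains all these optima at once.

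It remains to find $\alpha$ and $\beta$.

**Proof of Theorem 3.1.** Take $F_z$ from (1). By Lemma 4.1,
$$D(\tau)=\sum_{t>c}\gamma^t\big(r(t)-r_{Z(s(0))}(t)\big),$$
so $|D|\le\kappa\tilde r_1$ on every trajectory. Lemma 4.2 applies with $\alpha=\kappa\tilde r_1$ and $\beta=(1+\gamma)\kappa\tilde r_1$. The loss is at most $2\kappa\tilde r_1/(1-\gamma)$. ∎

**Proof of Theorem 3.2.** Take $F_z$ from (2). For $t\ge1$, let $C'(t)$ be the partition obtained by starting the construction at time $1$, that is, $C(t-1)$ computed on $\tau^+$. Lemma 4.1, applied to $\tau$ and to $\tau^+$, gives
$$D(\tau)=\sum_{t>c}\gamma^t\big(r(t)-r_{C(t)}(t)\big),\qquad \gamma D(\tau^+)=\sum_{t>c}\gamma^t\big(r(t)-r_{C'(t)}(t)\big).$$
Thus $D(\tau)\le\kappa\tilde r_2$, and
$$\gamma D(\tau^+)-D(\tau)=\sum_{t>c}\gamma^t\big(r_{C(t)}(t)-r_{C'(t)}(t)\big)\le\kappa\tilde r_2 .$$
Lemma 4.2 applies with $\alpha=\beta=\kappa\tilde r_2$. The loss is at most $(2-\gamma)\kappa\tilde r_2/(1-\gamma)$. ∎

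**Proof of Theorem 3.3.** By definition, $\phi$ replans for $F=\sum_{t=0}^c\gamma^t r(t)$. Here
$$D(\tau)=\sum_{t>c}\gamma^t r(t),\qquad \gamma D(\tau^+)-D(\tau)=-\gamma^{c+1}r(c+1).$$
Lemma 4.2 applies with $\alpha=\kappa\tilde r$ and $\beta=\gamma^{c+1}\tilde r$. The loss is at most $2\kappa\tilde r$.

By Lemma 4.1, $F=\sum_{z\in Z(s(0))}F_z$ with $F_z=\sum_{t=0}^c\gamma^t r_z(t)$. Letting each group optimize its own $F_z$ therefore gives a choice of $\phi$ in $\Pi_{\mathcal V}$. ∎

## 5. Conclusion and Future Work

The three guarantees of [DQ] are instances of one inequality. The horizon-$c$ objectives at consecutive times differ in a single late term, whereas the Amalgam and Cutoff objectives can differ in an entire tail. This accounts for the extra factor $1/(1-\gamma)$ in the first two bounds.

The Replanning Lemma uses none of the multi-agent structure. It would be interesting to know whether it also shortens the analysis of policies with memory, or of the locally dependent transitions of DeWeese and Qu (2025).

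## References

Alden, J. M. and Smith, R. L. Rolling horizon procedures in nonhomogeneous Markov decision processes. *Operations Research*, 40:S183–S194, 1992.

[DQ] DeWeese, A. and Qu, G. Locally Interdependent Multi-Agent MDP: Theoretical framework for decentralized agents with dynamic dependencies. *ICML*, 2024. arXiv:2406.06823.

DeWeese, A. and Qu, G. Thinking beyond visibility: A near-optimal policy framework for Locally Interdependent Multi-Agent MDPs. arXiv:2506.04215, 2025.

DeWeese, A., Li, J., and Qu, G. A theoretical framework for parallel lifelong MAPF using group decentralized planning. arXiv:2608.17928, 2026.

Grüne, L. and Rantzer, A. On the infinite horizon performance of receding horizon controllers. *IEEE Transactions on Automatic Control*, 53(9), 2008.

Hernández-Lerma, O. and Lasserre, J. B. Error bounds for rolling horizon policies in discrete-time Markov control processes. *IEEE Transactions on Automatic Control*, 35(10), 1990.

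Puterman, M. L. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

Singh, S. P. and Yee, R. C. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16(3):227–233, 1994.

Wang, X., Cao, C., and Tang, H. Reachability-certified subteam decomposition for locally interacting multi-agent MDPs. arXiv:2609.08366, 2026.

Williams, R. J. and Baird, L. C. Tight performance bounds on greedy policies based on imperfect value functions. *Proceedings of the Tenth Yale Workshop on Adaptive and Learning Systems*, 1994.

## Appendix A. The Reward Normalization

We show that Theorems 3.1 and 3.2 become false if $\tilde r_1$ and $\tilde r_2$ are replaced by $\tilde r=\sup|r|$.

Let $\mathcal X=\{-7,\dots,7\}$, $\mathcal R=7$, $\mathcal V=13$ and $\gamma=1/2$, so that $c=3$. Agent 2 never moves. Agent 1 may *stay* or *step* one unit toward $0$, and at $0$ neither action moves it. The only nonzero rewards are
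$$\bar r_{1,1}=\mathbf 1[a_1=\text{stay}]+512\cdot\mathbf 1[x_1=0],\qquad \bar r_{1,2}=-512\cdot\mathbf 1[x_1=0].$$
The second is admissible because every point is within $\mathcal R$ of $0$. The total reward is $r=\mathbf 1[a_1=\text{stay}]$, so $\tilde r=1$ and $V^*=2$.

At positions $(-7,7)$, agent 1 is alone in its group, and objectives (1) and (2) coincide. Walking straight to $0$ earns at least $512\cdot2^{-6}=8$ in this objective. Any plan that begins by staying earns at most $2+512\cdot 2^{-7}=6$. Both $\lambda$ and $\chi$ therefore step, and each loses at least $1$. The printed bounds are $1/2$ and $3/8$.

No constant factor repairs them. Take $\mathcal X=\{-\mathcal R,\dots,\mathcal R\}$ and $\mathcal V=2\mathcal R-1$, and replace $512$ by $2^{\mathcal R+2}$. The loss remains at least $1$, while the printed bounds tend to $0$ as $\mathcal R\to\infty$.

## Appendix B. Other Descriptions of the Cutoff Policy

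Section 3.1.2 follows the formal definition of $\chi$ in [DQ]. That paper also works with two other rules for the partition, both starting from $C(0)=Z(s(0))$.

- In its proof of Theorem 3.2, $C(t)$ is the common refinement of $C(t-1)$ and $Z(s(t))$, and the agents optimize jointly.
- In its Bellman equations, $C(t)=\bigcup_{g\in C(t-1)}Z(s_g(t))$, and each group optimizes separately.

The three rules can give different partitions, because they allow different agents to relay a connection. Our proof applies to all of them.

Under either rule above, the policy replans for $F=\sum_{t\ge0}\gamma^t r_{C(t)}(t)$. For the first rule this is the definition. For the second it follows from the opening observation of Step 3. Lemma 4.1 still holds, since neither rule separates two agents that have always been within $\mathcal V$ of each other. The proof of Theorem 3.2 then goes through unchanged.

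Moreover, under either rule $C(t)$ refines $C'(t)$. This is true at $t=1$, where $C'(1)=Z(s(1))$, and both updates preserve refinement. For these rules the supremum defining $\tilde r_2$ may therefore be restricted to nested partitions, which are the ones that [DQ] compares.

## Appendix C. Proof of the Lower Bound

As in [DQ], one agent must commit to an action just before the other comes into view. The construction there shows that each policy fails from one of two initial states. We add a coin toss, so that a single initial state defeats every policy.

**Proof of Theorem 3.4.** Let $\mathcal X=\{0,-1,-2,\dots\}\cup\{\mathcal R,\mathcal R+1,\dots\}\subset\mathbb R$. Whatever the actions, an agent at $0$ or $\mathcal R$ stays there, and any other agent moves one unit toward these points. The internal states evolve as follows.

- Agent 1 has a single action. It passes from *toss* to a uniformly random sign $y_1\in\{\pm1\}$, which it keeps forever.
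- Agent 2 has actions $\pm1$. It passes from *wait* to *ready*, and from *ready* to the sign $y_2$ given by its action, which it keeps forever.

The only nonzero reward is $\bar r_{1,2}=y_1y_2$, paid when both agents hold signs and are within $\mathcal R$ of each other. Thus $\tilde r=\tilde r_1=\tilde r_2=1$.

Start agent 1 at $(-c-2,\textit{toss})$ and agent 2 at $(\mathcal R+c+2,\textit{wait})$. Both signs are set by time $2$, and the agents are within $\mathcal R$ exactly from time $c+2$ onward. The return is therefore
$$y_1y_2\,\frac{\gamma^{c+2}}{1-\gamma}.$$
A centralized policy sees $y_1$ at time $1$ and copies it, so $V^*(s)=\gamma^{c+2}/(1-\gamma)$.

At time $1$ the agents are at distance $\mathcal R+2c+2>\mathcal V$. Under any $\pi\in\Pi_{\mathcal V}$, agent 2 therefore chooses $y_2$ from its own state alone, and that state is deterministic. Hence $y_2$ is independent of $y_1$, and $V^\pi(s)=0$. ∎
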